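# A Restricted Isometry Result for Noisy Matrix Completion: Reweighting Attains the Oracle Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under the Restricted Isometry Property (RIP), a low-rank matrix can be recovered with error proportional to the noise, and reweighting improves the constant in the bound. Matrix completion has no RIP, and its known error bounds lose factors of the dimension, the rank or the condition number. We remove all of these losses. An iteratively reweighted semidefinite program recovers a $\mu$-incoherent $n\times n$ matrix of rank $r$ from $O(\mu rn\log^5n)$ random entries, with worst-case error within a factor arbitrarily close to one of the best possible. The noise may have any size and may depend on the sample. For Gaussian noise, the same method attains the oracle rate at every noise level. The main tool is a new restricted isometry inequality for entry sampling, valid for all matrices up to a computable defect.**

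## I. Introduction

In noisy matrix completion, a matrix $M\in\mathbb R^{n_1\times n_2}$ is to be estimated from

$$b=\mathcal A(M)+e,\qquad \mathcal A(X)=p^{-1/2}(X_{ij})_{(i,j)\in\Omega},\qquad \|e\|_2\le\epsilon, \tag{1}$$

where $\Omega$ contains each entry independently with probability $p$. Let $n=n_1+n_2\ge3$, $r\ge 1$ and $\nu\ge1/n$. We write $\mathcal M$ for the set of matrices of rank at most $r$ whose column space and row space projectors have diagonal entries at most $\nu$. The usual $\mu$-incoherent matrices lie in $\mathcal M$ with $\nu=\mu r/\min\{n_1,n_2\}$.

With the normalization (1), least squares on the tangent space at $M$ has worst-case error about $\epsilon$ [6]. We call this the *oracle error*, since that space is unknown.

Without noise, the problem is well understood. A sampling rate of order $\nu\log n$ is necessary [8], and nuclear norm minimization was recently shown to succeed at that rate [13], [26].

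With noise, Candès and Plan [6] bounded the error of nuclear norm minimization by $O(\sqrt n\,\epsilon)$ and pointed out the gap to the oracle. Krahmer and Stöger [17] showed that the underlying convex geometry is indeed badly conditioned. Kelner et al. [14] reduced the loss to about $r^{1.5}$ by another algorithm, for noise independent of $\Omega$ and with a sample size quadratic in $r$ under incoherence. Other results require small noise and depend on the condition number of $M$ [10], [15], or have an error term that does not vanish with the noise [12], [21].

None of these losses occurs for maps satisfying the RIP [7]. In that setting, Mohan and Fazel [20] showed that the *Reweighted Trace Heuristic* (RTH) of [11] has a smaller error bound than nuclear norm minimization, provided the smallest nonzero singular value is large compared with the noise. They also noted that restricted versions of the RIP can be useful in matrix completion. This suggests asking whether reweighting can remove the much larger noise amplification there.

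In this paper we show that it can, once the logarithm of the determinant is replaced by a surrogate that measures both rank and incoherence. If $p\ge C\delta^{-2}\nu\log^5n$, then with high probability our iterates approach, at a linear rate, the error level

$$\|X-M\|_F\le(1+O(\delta))\,\epsilon,$$

for all noise vectors simultaneously. The leading constant $1$ cannot be improved. Nothing is assumed about the singular values of $M$, and the algorithm does not know $\epsilon$. To our knowledge, no polynomial-time method was known to achieve this even with an absolute constant in place of $1+O(\delta)$.

Section II proves the restricted isometry inequality. Section III uses it to analyze the reweighted iteration. Section IV compares the result with earlier bounds and lists its limitations. Throughout, $C,C_1,\dots$ are absolute constants, $\|\cdot\|$ is the spectral norm, and $\circ$ is the entrywise product.

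## II. RIP result for entry sampling

Meka, Jain and Dhillon [19] showed that entry sampling nearly preserves the norms of incoherent low-rank matrices. For recovery we need more. A difference of two such matrices can be supported on a single row, and the solution of a convex program need be neither incoherent nor of low rank. We first define a quantity that measures how far a matrix is from $\mathcal M$.

**Definition II.1.** *Let $\mathcal P$ denote the symmetric matrices $\Pi$, of the appropriate size, with*
$$0\preceq\Pi\preceq I,\qquad \operatorname{Tr}\Pi\le r,\qquad \Pi_{ii}\le\nu\ \text{ for all } i.$$
*Set*
$$g(X)=\min\left\{\operatorname{Tr}Z:\ \begin{bmatrix}\Pi&X\\X^T&Z\end{bmatrix}\succeq0,\ \Pi\in\mathcal P\right\}. \tag{2}$$
*The defect of $X$ is $f(X)=\frac12\big(g(X)+g(X^T)\big)-\|X\|_F^2$.*

The function $g$ is finite and convex. By a Schur complement, $g(X)$ is the least value of $\|B\|_F^2$ over factorizations $X=\Pi^{1/2}B$ with $\Pi\in\mathcal P$. For an optimal factorization,

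$$g(X)-\|X\|_F^2=\|(I-\Pi)^{1/2}B\|_F^2. \tag{3}$$

Hence $f\ge0$. Taking $\Pi$ to be a projector shows that $f=0$ on $\mathcal M$.

If only $\Pi\succeq0$ and the trace constraint are kept, then $g(X)=\|X\|_*^2/r$. Adding $\Pi\preceq I$ gives the squared spectral $k$-support norm of [18]; see also [4]. Related nonconvex penalties were studied under the ordinary RIP in [22]. Our addition is the cap on the diagonal, imposed on both sides of $X$.

**Definition II.2.** *A linear map $\mathcal A$ satisfies the $\delta$-RIP at $M\in\mathcal M$ if, for every $X\in\mathbb R^{n_1\times n_2}$,*
$$\Big|\,\|\mathcal A(X-M)\|_2^2-\|X-M\|_F^2\Big|\le\delta\,\Psi(X),\qquad \Psi(X):=\|X-M\|_F^2+f(X). \tag{4}$$

For $X\in\mathcal M$ this is the usual two-sided isometry inequality for $X-M$. Our first result is as follows.

**Theorem II.3.** *Fix orthogonal projectors $P,Q\in\mathcal P$, of sizes $n_1$ and $n_2$, and let $0<\delta<1$. If*
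$$p\ge C\delta^{-2}\,\nu\,\min\{\log^5n,\ \log n+\nu n\}, \tag{5}$$
*then with probability at least $1-n^{-10}$ the map in (1) satisfies the $\delta$-RIP at every $M$ with $M=PMQ$.*

The proof uses three lemmas. Write $P^\perp=I-P$, $Q^\perp=I-Q$ and
$$H_T=PH+P^\perp HQ,\qquad H_\perp=P^\perp HQ^\perp .$$
The map $H\mapsto H_T$ is the orthogonal projection onto the tangent space $T$. Each matrix unit satisfies $\|(E_{ij})_T\|_F^2\le2\nu$.

Let $\|L\|_{2,\infty}$ be the largest Euclidean norm of a row of $L$, and define
$$\pi(N)=\inf\{\|L\|_{2,\infty}\|R\|_F:\ N=LR^T\},$$
$$\mathcal K=\big\{H:\ \|H\|_F\le1,\ \ \pi(H_\perp)\le\sqrt{8\nu},\ \ \pi(H_\perp^T)\le\sqrt{8\nu}\big\}.$$
The set $\mathcal K$ does not depend on $\Omega$. Its elements satisfy
$$|H_{ij}|\le\sqrt{2\nu}+\sqrt{8\nu}\le5\sqrt\nu. \tag{6}$$

The first lemma places every normalized error in $\mathcal K$. No singular value of $M$ appears in it, which is why our bounds are free of the condition number.

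**Lemma II.4.** *If $M=PMQ$ and $X\ne M$, then $(X-M)/\sqrt{\Psi(X)}\in\mathcal K$.*

*Proof:* The bound on the Frobenius norm is immediate. Let $X=\Pi^{1/2}B$ be optimal for $g(X)$. Since $MQ^\perp=0$,
$$(X-M)_\perp=(P^\perp\Pi^{1/2})(BQ^\perp).$$
Row $i$ of $P^\perp\Pi^{1/2}=\Pi^{1/2}-P\Pi^{1/2}$ has norm at most $\sqrt{\Pi_{ii}}+\sqrt{P_{ii}}\le2\sqrt\nu$. By (3),
$$\|BQ^\perp\|_F^2=\|XQ^\perp\|_F^2+\|(I-\Pi)^{1/2}BQ^\perp\|_F^2\le\|X-M\|_F^2+2f(X)\le2\Psi(X).$$
Thus $\pi((X-M)_\perp)\le\sqrt{8\nu\Psi(X)}$. The optimal factorization for $g(X^T)$ gives the same bound for the transpose. ■

Next we show that $\mathcal K$ is small in the entrywise maximum norm. A set $S$ of coordinates is *$\theta$-shattered* by $\mathcal F\subset[-1,1]^m$ if there are levels $t_s$ such that, for every $\xi\in\{\pm1\}^S$, some $h\in\mathcal F$ has $\xi_s(h_s-t_s)\ge\theta$ for all $s\in S$. We use two known facts.

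- If $0<\theta\le1$ and every $(\theta/4)$-shattered set has at most $d$ elements, then $\mathcal F$ has a $\theta$-net in the maximum norm of size at most $\exp(C(d+1)\log^2(2m/\theta))$ [1].
- For $n_1\times n_2$ matrices $B_s$ with $\sum B_sB_s^T\preceq I$ and $\sum B_s^TB_s\preceq I$, and independent random signs $\xi_s$, we have $\mathbb E\|\sum\xi_sB_s\|\le\sqrt{2\log n}$ [25, Theorem 4.1.1].

The route from Rademacher averages through shattering to such nets is due to Srebro, Sridharan and Tewari [24]. It was applied to the max-norm in [12].

**Lemma II.5.** *For $n^{-3}/64\le\theta\le\min\{1,5\sqrt\nu\}$, the set $\mathcal K$ has a $\theta$-net in the entrywise maximum norm of size at most $\exp(C_1\nu\theta^{-2}\log^3n)$.*

*Proof:* Let $S$ be any set of $d$ entries. Let $\Xi$ have independent random signs $\xi_{ij}$ on $S$ and zeros elsewhere. Write $a_i$ and $c_j$ for the number of elements of $S$ in row $i$ and in column $j$. Assign each entry to whichever of its row and column contains more elements:
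$$\Xi_1=\sum_{(i,j)\in S,\ a_i\ge c_j}\frac{\xi_{ij}}{\sqrt{a_i}}E_{ij},\qquad \Xi_2=\sum_{(i,j)\in S,\ a_i<c_j}\frac{\xi_{ij}}{\sqrt{c_j}}E_{ij}.$$
Then $\Xi=D_a^{1/2}\Xi_1+\Xi_2D_c^{1/2}$, where $D_a=\operatorname{diag}(a)$ and $D_c=\operatorname{diag}(c)$.

In both $\Xi_1$ and $\Xi_2$, a nonzero entry $(i,j)$ has square $1/\max\{a_i,c_j\}$. Every row and column therefore has squared norm at most one. It follows that $\mathbb E\|\Xi_1\|$ and $\mathbb E\|\Xi_2\|$ are at most $\sqrt{2\log n}$.

For any factorization $N=LR^T$,
$$\|D_a^{1/2}N\|_*\le\|D_a^{1/2}L\|_F\|R\|_F\le\sqrt d\,\|L\|_{2,\infty}\|R\|_F .$$
Hence $\|D_a^{1/2}N\|_*\le\sqrt d\,\pi(N)$, and likewise $\|ND_c^{1/2}\|_*\le\sqrt d\,\pi(N^T)$. Applying this to $N=H_\perp$ gives
$$\begin{aligned}\mathbb E\sup_{H\in\mathcal K}\langle\Xi,H\rangle&\le\mathbb E\|\Xi_T\|_F+\sqrt{8\nu d}\ \mathbb E\big(\|\Xi_1\|+\|\Xi_2\|\big)\\&\le\sqrt{2\nu d}+8\sqrt{\nu d\log n}\ \le\ 10\sqrt{\nu d\log n}.\end{aligned}$$

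If $S$ is $(\theta/4)$-shattered, the left side is at least $\theta d/4$, so $d\le1600\,\nu\theta^{-2}\log n$. The first fact now gives the claim, because $\nu\theta^{-2}\ge1/25$ and $\log(2n^2/\theta)=O(\log n)$. ■

Let $\omega_{ij}$ be the indicator of $\Omega$ and put $W_{ij}=\omega_{ij}/p-1$. Then
$$\langle\mathcal A(K),\mathcal A(H)\rangle-\langle K,H\rangle=\langle W,K\circ H\rangle. \tag{7}$$
The last lemma is a chaining argument of the kind used for Fourier measurements in [23].

**Lemma II.6.** *Let $0<\delta<1$ and $p\ge C\delta^{-2}\nu\log^5n$. Fix $N$ with $\|N\|_F\le1$. With probability at least $1-n^{-10}$, every $H\in\mathcal K$ satisfies*
$$|\langle W,H\circ H\rangle|\le\delta,\qquad |\langle W,N\circ H\rangle|\le\frac\delta8\big(4+\|\mathcal A(N)\|_2^2\big).$$

*Proof:* We start with a self-normalized tail bound, as in [3]. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It gives $\mathbb E\exp(Y-Y^2/2-\mathbb EY^2/2)\le1$ for every bounded centered variable $Y$. Moreover, $W_{ij}^2+\mathbb EW_{ij}^2\le(\omega_{ij}/p+1)/p$. By independence and Markov's inequality, for a fixed matrix $G$ and fixed $t,x>0$,
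$$|\langle W,G\rangle|\le\frac xt+\frac t{2p}\big(\|\mathcal A(G)\|_2^2+\|G\|_F^2\big) \tag{8}$$
with probability at least $1-2e^{-x}$.

Since $p\le1$ and $C$ is large, $5\sqrt\nu\le1$. Set $J=\lceil\log_2(160n^{5/2})\rceil$ and $\theta_l=5\sqrt\nu\,2^{-l}$ for $0\le l\le J$. All these scales are in the range of Lemma II.5. Fix a net at each scale.

For $H\in\mathcal K$, let $H_0=0$. For $l\ge1$, take a net point within $\theta_l$ of $H$, and obtain $H_l$ by soft-thresholding its entries at $\theta_l$. Using (6) for $l=0$, we have entrywise
$$|H_l|\le|H|,\qquad |H-H_l|\le2\theta_l,\qquad |H_l-H_{l-1}|\le6\theta_l .$$

Consider the increments
$$G_l=H_l\circ H_l-H_{l-1}\circ H_{l-1}\qquad\text{and}\qquad G_l=N\circ(H_l-H_{l-1}).$$
They satisfy $|G_l|\le12\theta_l|K|$ entrywise, with $K=H$ and $K=N$ respectively. Put
$$x_l=C_2\nu\theta_l^{-2}\log^3n,\qquad t_l=\frac{\delta p}{576J\theta_l^2}.$$
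For $C_2$ large, there are at most $e^{x_l/2}$ possible increments at level $l$, and $\sum_l2e^{-x_l/2}\le n^{-10}$. So with probability at least $1-n^{-10}$, (8) holds for all increments at all levels, and gives
$$|\langle W,G_l\rangle|\le\frac{576C_2J\nu\log^3n}{\delta p}+\frac{\delta}{8J}\big(\|\mathcal A(K)\|_2^2+1\big).$$
Since $J=O(\log n)$, the first term is at most $\delta/(4J)$ by the assumption on $p$.

The remainder $K\circ H-\sum_{l=1}^JG_l$ has entries at most $4\theta_J$ in absolute value. As $\nu\ge1/n$, its inner product with $W$ is at most $4n^2\theta_J/p\le\nu/(8p)\le\delta/8$ in absolute value. Summing,
$$|\langle W,K\circ H\rangle|\le\frac\delta8\big(4+\|\mathcal A(K)\|_2^2\big).$$

For $K=N$ this is the second claim. For $K=H$, call the left side $\Delta$. By (7), $\|\mathcal A(H)\|_2^2\le1+\Delta$. Thus $\Delta\le\delta(5+\Delta)/8$, which implies $\Delta\le\delta$. ■

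We can now prove the theorem.

*Proof of Theorem II.3:* By Lemma II.4 and (7), it suffices to show that $|\langle W,H\circ H\rangle|\le\delta$ on $\mathcal K$. If $p\ge C\delta^{-2}\nu\log^5n$, this is Lemma II.6.

Suppose instead that $p\ge C\delta^{-2}(\nu\log n+\nu^2n)$. In particular $np\ge\log n$. Each of the following events has probability at least $1-n^{-11}$.

- For all $H$, $|\langle W,H_T\circ H_T\rangle|\le\frac\delta2\|H\|_F^2$. This is the matrix Bernstein inequality [25] applied to $\sum W_{ij}(E_{ij})_T\otimes(E_{ij})_T$. Both the norms of the terms and the variance parameter are at most $2\nu/p$.
- $\|W\|\le C_3\sqrt{n/p}$. This is the bound of [2] for independent centered entries whose size and variance are at most $1/p$.

For the other terms we use the spectral argument of [5], [9]. If $K=LR^T$ and $N=L'R'^T$, then, in terms of the rows of the factors,
$$(K\circ N)_{ij}=\langle L_i\otimes L_i',\,R_j\otimes R_j'\rangle.$$
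Bounding the Frobenius norms of these two new factors gives
$$\|K\circ N\|_*\le\|L\|_{2,\infty}\|L'\|_F\,\|R\|_F\|R'\|_{2,\infty}.$$
Hence $\|K\circ N\|_*\le\pi(K)\pi(N^T)$.

For $H\in\mathcal K$ we have $\pi(PH)\le\sqrt\nu$ and $\pi((P^\perp HQ)^T)\le\sqrt\nu$. Therefore
$$\|(2H_T+H_\perp)\circ H_\perp\|_*\le(4\sqrt8+8)\nu\le20\nu .$$
We conclude that $|\langle W,H\circ H\rangle|\le\delta/2+20C_3\nu\sqrt{n/p}\le\delta$. ■

## III. Recovery result for the reweighted iteration

The RTH linearizes a concave surrogate for rank at the current iterate. We apply the same step to the concave part $-\|X\|_F^2$ of the defect. Starting from any $X^0$, we let $X^{k+1}$ minimize the convex function

$$F_k(X)=\|\mathcal A(X)-b\|_2^2+2\delta\big(f(X)+\|X-X^k\|_F^2\big). \tag{9}$$

Up to an additive constant, this is the semidefinite program

$$\begin{array}{ll}\text{minimize}&\|\mathcal A(X)-b\|_2^2+\delta\big(\operatorname{Tr}Z_1+\operatorname{Tr}Z_2-4\operatorname{Tr}((X^k)^TX)\big)\\[3pt] \text{subject to}&\begin{bmatrix}\Pi_1&X\\X^T&Z_1\end{bmatrix}\succeq0,\quad\begin{bmatrix}\Pi_2&X^T\\X&Z_2\end{bmatrix}\succeq0,\quad\Pi_1,\Pi_2\in\mathcal P.\end{array}$$

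Its penalty is a weighted trace of the two block variables, and the previous iterate supplies the off-diagonal weights. We allow each step to be solved to accuracy $\tau\ge0$, meaning that $F_k(X^{k+1})\le\min F_k+\tau$. For $\tau>0$ this takes time polynomial in the input size and $\log(1/\tau)$.

The following theorem is deterministic. It allows one part of the noise to be measured in the Euclidean norm and another in the spectral norm.

**Theorem III.1.** *Let $0<\delta\le1/10$, and let $\mathcal A$ satisfy the $\delta$-RIP at $M\in\mathcal M$. Suppose that $b=\mathcal A(M)+e_1+e_2$, with $\|e_1\|_2\le\epsilon$ and $\|\mathcal A^*(e_2)\|\le\zeta$. Then for all $k\ge0$,*
$$\|X^k-M\|_F^2\le\frac{\epsilon^2+(8r\zeta^2+\tau)/\delta}{1-5\delta}+(3\delta)^k\|X^0-M\|_F^2. \tag{10}$$

Before the proof, we record that the defect also controls the nuclear norm of the error.

**Lemma III.2.** *For $M\in\mathcal M$ and every $X$, we have $\|X-M\|_*\le\sqrt{8r\Psi(X)}$.*

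*Proof:* After transposing if necessary, assume that $g(X)\le g(X^T)$. By (3), there is a factorization $X=\Pi^{1/2}B$ with $\|(I-\Pi)^{1/2}B\|_F^2\le f(X)$. With $H=X-M$, write
$$H=\Pi H+(I-\Pi)X-(I-\Pi)M .$$

The first term has nuclear norm at most $\|\Pi\|_F\|H\|_F\le\sqrt r\|H\|_F$. The second equals $\Pi^{1/2}(I-\Pi)B$, so it has nuclear norm at most $\sqrt{rf(X)}$ and Frobenius norm at most $\sqrt{f(X)}$. The third therefore has Frobenius norm at most $\sqrt{f(X)}+\|H\|_F$, and its rank is at most $r$. In total,
$$\|H\|_*\le2\sqrt r\big(\|H\|_F+\sqrt{f(X)}\big)\le\sqrt{8r\Psi(X)}.\qquad■$$

*Proof of Theorem III.1:* As in [20], we bound the error of one iterate by that of the previous one and then solve the recursion.

**Part 1.** Write $X=X^{k+1}$, $H=X-M$, $H^k=X^k-M$, $\Psi=\Psi(X)$ and $e=e_1+e_2$. The first term of (9) is quadratic and the second is convex, so
$$\begin{aligned}F_k(X)-\tau&\le F_k\big((1-\delta)X+\delta M\big)\\&\le(1-\delta)F_k(X)+\delta F_k(M)-\delta(1-\delta)\|\mathcal A(H)\|_2^2 .\end{aligned}$$
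Hence $F_k(X)+(1-\delta)\|\mathcal A(H)\|_2^2\le F_k(M)+\tau/\delta$. Expand both sides, use $f(M)=0$, and drop the term $2\delta\|X-X^k\|_F^2$. This gives
$$(2-\delta)\|\mathcal A(H)\|_2^2+2\delta f(X)\le2\langle e,\mathcal A(H)\rangle+2\delta\|H^k\|_F^2+\tau/\delta. \tag{11}$$

Using Lemma III.2 for the second bound, the noise terms satisfy
$$2\langle e_1,\mathcal A(H)\rangle\le\epsilon^2+\|\mathcal A(H)\|_2^2,\qquad 2\langle e_2,\mathcal A(H)\rangle\le2\zeta\sqrt{8r\Psi}\le\delta\Psi+8r\zeta^2/\delta .$$
By (4) and the identity $f(X)=\Psi-\|H\|_F^2$,
$$(1-\delta)\|\mathcal A(H)\|_2^2+2\delta f(X)\ge(1-3\delta)\|H\|_F^2+\delta\Psi .$$
Substituting these three bounds in (11), we obtain
$$(1-3\delta)\|H^{k+1}\|_F^2\le2\delta\|H^k\|_F^2+\epsilon^2+(8r\zeta^2+\tau)/\delta. \tag{12}$$

**Part 2.** The recursion (12) has ratio $2\delta/(1-3\delta)\le3\delta$. Its fixed point is the first term on the right of (10). Induction on $k$ finishes the proof. ■

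Combining the two theorems gives our main result. We state it for $\tau=0$ and in the limit; (10) gives the rate.

**Theorem III.3.** *Let $0<\delta\le1/10$, and let $p$ satisfy (5).*

*(a) (Arbitrary noise.) Fix $M\in\mathcal M$. With probability at least $1-n^{-10}$, for every $\epsilon\ge0$ and every $e$ with $\|e\|_2\le\epsilon$,*
$$\limsup_k\|X^k-M\|_F\le\frac{\epsilon}{\sqrt{1-5\delta}} .$$
*On the same event, this bound holds for every scalar multiple of $M$. If $M\neq0$, every estimator has worst-case error at least $\epsilon/\sqrt{1+\delta}$ over these multiples.*

*(b) (Gaussian noise.) Fix $M\in\mathcal M$ and take $\delta=1/10$. Let $b=\mathcal A(M+G)+e_1$, where $G$ has independent $N(0,\sigma^2)$ entries and is independent of $\Omega$, and $e_1$ is arbitrary with $\|e_1\|_2\le\epsilon$. With probability at least $1-2n^{-10}$,*
$$\limsup_k\|X^k-M\|_F\le C\big(\epsilon+\sigma\sqrt{rn/p}\big).$$

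*(c) (No model.) Suppose that $p\ge C\delta^{-2}\nu\log^5n$. Let $Y$ be any fixed matrix and $b=\mathcal A(Y)$. With probability at least $0.9$,*
$$\limsup_k\|X^k-Y\|_F^2\le(1+169\,\delta)\min_{M\in\mathcal M}\|M-Y\|_F^2 .$$

*Proof:* (a) Apply Theorem II.3 to the column and row projectors of $M$, and then Theorem III.1 with $e_2=0$.

For the lower bound, (4) at $X=0$ gives $0<\|\mathcal A(M)\|_2^2\le(1+\delta)\|M\|_F^2$. Put $t=\epsilon/\|\mathcal A(M)\|_2$. The observation $b=\mathcal A(M)$ is consistent with both $(1+t)M$ and $(1-t)M$. Any estimate is at distance at least $t\|M\|_F\ge\epsilon/\sqrt{1+\delta}$ from one of them.

(b) Take $e_2=\mathcal A(G)$, so that $\mathcal A^*(e_2)=p^{-1}\omega\circ G$. Since $np\ge C\log n$, a Chernoff bound shows that every row and column of $\Omega$ has at most $2np$ elements, with probability at least $1-n^{-11}$.

Given such an $\Omega$, the bound of [2] for independent Gaussian entries yields
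$$\|\omega\circ G\|\le C_4\sigma\big(\sqrt{np}+\sqrt{\log n}\big)$$
with probability at least $1-n^{-11}$. So Theorem III.1 applies with $\zeta=2C_4\sigma\sqrt{n/p}$.

(c) The set $\mathcal M$ is closed. Let $M$ attain the minimum and put $N=Y-M$. If $N=0$, use (a). Otherwise we may assume $\|N\|_F=1$, because the iteration commutes with scaling.

Since $\mathbb E\|\mathcal A(N)\|_2^2=1$, Markov's inequality shows that, with probability at least $0.9$, we have $\|\mathcal A(N)\|_2^2\le20$ and the event of Lemma II.6 holds. On that event (4) holds, so Theorem III.1 gives $\limsup_k\|H^k\|_F^2\le40$.

With the notation of (11), Lemmas II.4 and II.6 give
$$2\langle\mathcal A(N),\mathcal A(H)\rangle\le2\langle N,H\rangle+6\delta\sqrt\Psi\le2\langle N,H\rangle+\delta\Psi+9\delta .$$
By (4), the left side of (11) is at least $(1-2\delta)\|H\|_F^2+\delta\Psi$. Hence
$$\|X^{k+1}-Y\|_F^2=\|H-N\|_F^2\le1+\delta\big(9+2\|H\|_F^2+2\|H^k\|_F^2\big).$$
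Letting $k\to\infty$ proves the claim. ■

## IV. Discussion and Future Work

We showed that entry sampling satisfies a restricted isometry inequality with a defect, and that a reweighted semidefinite program keeps the defect under control. As a result, the Euclidean and spectral noise bounds known for RIP maps [7], [20] hold for matrix completion at a nearly optimal sampling rate.

Table I compares the guarantees for square matrices with bounded $\mu$. There, $Z$ is the matrix of noise entries and $\kappa$ is the condition number of $M$. Constants, logarithms and subpolynomial factors are omitted, but the error in the last row hides only an absolute constant.

| Method | Samples | Error | Noise |
|---|---|---|---|
| Nuclear norm [6] | $nr$ | $\sqrt n\,\epsilon$ | arbitrary |
| Nuclear norm with an entry bound [21] | $nr$ | $(\sigma+\max_{ij}\lvert M_{ij}\rvert)\sqrt{rn/p}$ | random |
| OptSpace [15] | $\mathrm{poly}(\kappa)\,nr^2$ | $\mathrm{poly}(\kappa)\sqrt r\,\zeta$ | small |
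| Nuclear norm [10] | $\mathrm{poly}(\kappa)\,nr^2$ | $\mathrm{poly}(\kappa)\,\sigma\sqrt{rn/p}$ | random, small |
| Kelner et al. [14] | $nr^2$ | $r^{1.5}\lVert Z\rVert_F$ | independent of $\Omega$ |
| Iteration (9) | $nr$ | $\epsilon+\sqrt r\,\zeta$ | arbitrary |

TABLE I. Guarantees for noisy matrix completion.

Two further properties follow from the proofs. First, in part (a) of Theorem III.3 one may run the algorithm with $r=n$ and the largest $\nu$ allowed by (5). It then needs no knowledge of the rank, the incoherence or the noise level. Second, Theorem III.1 uses only the lower inequality in (4). It therefore remains valid if an adversary adds entries to $\Omega$, with $\epsilon$ and $\zeta$ measured on the enlarged set.

Several questions remain open:

- For square matrices, (5) has the optimal order $\nu\log n$ when $\mu r=O(\log n)$. For larger ranks it may be off by a factor $\log^4n$.
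- Our iterates need not have rank $r$. Truncating to rank $r$ at most doubles the error in parts (a) and (b), but may lose the sharp constant.
- Each step is a semidefinite program, so the method is much slower than that of [14].
- We have proved nothing about the log-det weights themselves, since our analysis depends on the diagonal caps in (2).

It would also be of interest to apply similar caps in blind deconvolution, where the nuclear norm has a comparable conditioning problem [16], [17].
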